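# Optimal Rates for Imitation Learning from Observation in Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sample complexity of Imitation Learning from Observation alone (ILFO) depends on the accuracy $\epsilon$ when the dynamics are Lipschitz on a metric space of covering dimension $d$. For a finite policy class and horizon $H$, the algorithm FAIL of Sun et al. (2019) uses about $(H^2/\epsilon)^{d+2}$ trajectories. We show that unknown Lipschitz dynamics need not put $d$ in the exponent of either $H$ or $1/\epsilon$. If the unknown cost lies in a finite class, then $\mathrm{poly}(H)/\epsilon^2$ trajectories suffice in every dimension. With $K$ actions, the coefficient of $1/\epsilon^2$ contains a factor $K^{O(d)}$, and a factor $K^{\Omega(d)}$ is necessary. If the cost is only known to be Lipschitz, which is the setting of FAIL, the optimal exponent of $1/\epsilon$ is $\max\{2,2d/3\}$. The algorithm randomizes its actions over windows of $O(d)$ steps and reweights the outcomes to agree with the expert on a coarse partition.

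## 1. Introduction

In ILFO, a learner watches an expert and practices in the same environment, but sees neither the expert's actions nor the cost. Sun et al. (2019) proposed Forward Adversarial Imitation Learning (FAIL), which matches the expert's observation distribution one time step at a time against a class of discriminators. Its error vanishes when that class is closed under the expert's Bellman operator.

Their first example of such a class comes from Lipschitz MDPs, where one can use all bounded Lipschitz functions. Matching against these functions amounts to estimating a Wasserstein distance. With Lipschitz constant $L$, their bound for reaching accuracy $\epsilon$ is
$$\tilde O\big(HK(KL)^d\,(H^2/\epsilon)^{d+2}\log|\Pi|\big)$$
trajectories. The exponent $d+2$ is familiar from reinforcement learning (RL) in metric spaces, where it is optimal for learners that compete with all policies. Here, however, the expert belongs to a *finite* class $\Pi$. The learner only has to choose a good member of that class. We therefore ask:

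> *When the policy class is finite, how much of the exponent $d+2$ is necessary, and does it come from the dynamics or from the cost?*

Importance sampling over whole episodes avoids learning the dynamics, but costs $K^H$. We require a bound that is polynomial in $H$, with degree independent of $d$, and logarithmic in $|\Pi|$. We make no assumption on coverage, mixing or resets.

We find that the dynamics contribute nothing to the exponent, while an unknown Lipschitz cost raises it from $2$ to $\max\{2,2d/3\}$. The table omits logarithms and factors depending only on $K,L,d$.

| Cost class | FAIL | Upper bound here | Lower bound here |
|---|---|---|---|
| Finite | $H^{2d+5}\epsilon^{-(d+2)}$ | $H^4\epsilon^{-2}+H^7\epsilon^{-7/4}$ | $\epsilon^{-2}$ |
| Lipschitz, $d>3$ | $H^{2d+5}\epsilon^{-(d+2)}$ | $H^6\epsilon^{-2d/3}$ | $\epsilon^{-2d/3}$ |

In the first row, we also show that for long horizons the coefficient of $\epsilon^{-2}$ grows as $K^{\Theta(d)}$. Thus the covering dimension takes the place of the horizon in the bound for importance sampling.

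The reason is as follows. Partition the observations into $\epsilon^{-a}$ cells, for a small constant $a$. The cells have diameter about $\epsilon^{a/d}$, far too large for discretization. However, if two distributions give every cell the same mass, one transition shrinks their total variation distance by about $\epsilon^{a/d}$. If the cell masses are kept equal for $O(d)$ steps, the distance falls below $\epsilon$. The expert's trajectories tell us what those masses should be.

## 2. Preliminaries

An episode has observations $x_1,\dots,x_H$ in a finite, arbitrarily large set $\mathcal X$. There are $K\ge2$ actions, $x_1\sim\rho$, and $x_{t+1}\sim T_t(\cdot|x_t,a_t)$. A policy $\pi=(\pi_1,\dots,\pi_{H-1})$ has cost $J(\pi)=\mathbb E^\pi c(x_H)$, where $c:\mathcal X\to[0,1]$.

The learner may request observation sequences of the expert $\pi^\star$ and may run its own episodes from $\rho$. Both count as trajectories. It does not know $\rho$, $T$ or $c$. Throughout, $\epsilon,\delta\in(0,1/2]$.

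**Notation.** For a nonnegative measure $\nu$, we write $|\nu|$ for its mass, $\nu g$ for the integral of $g$, and $\nu Q$ for its image under a kernel $Q$. Given a partition into cells, $[\nu]$ is the vector of cell masses $\nu(i)$.

**Hellinger distance.** Let $D(\nu,\lambda)=\|\sqrt\nu-\sqrt\lambda\|_2$. This is a metric on nonnegative measures. We use four standard facts.

- **(F1)** $D$ does not increase under a sub-Markov kernel, and $D^2(\sum_i\nu_i,\sum_i\lambda_i)\le\sum_iD^2(\nu_i,\lambda_i)$.
- **(F2)** $D^2(\nu,\lambda)\le\|\nu-\lambda\|_1\le D(\nu,\lambda)(\sqrt{|\nu|}+\sqrt{|\lambda|})$.
- **(F3)** If any two rows of a Markov kernel $Q$ are within $\theta$ in $\ell_1$, and $|\nu|=|\lambda|$, then $D^2(\nu Q,\lambda Q)\le\frac\theta2D^2(\nu,\lambda)$ (Cohen et al., 1993).
- **(F4)** If $\bar Z$ averages $n$ i.i.d. variables in $[0,B]$, then $\Pr(|\sqrt{\bar Z}-\sqrt{\mathbb E\bar Z}|>u)\le2e^{-nu^2/B}$. This follows from Hoeffding's relative entropy bound and $\mathrm{KL}\ge D^2$.

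### 2.1 Assumptions

The first assumption is that of Sun et al. (2019, Section 5.1).

**Assumption 1 (Lipschitz MDP).** The learner knows a metric on $\mathcal X$ and constants $d\ge1$, $L_P$, $L_\pi$. For every $r\in(0,1]$, there is an $r$-net with at most $r^{-d}$ points. For all $t,a,x,x'$,
$$\|T_t(\cdot|x,a)-T_t(\cdot|x',a)\|_1\le L_P\,\mathrm{dist}(x,x'),\qquad \|\pi_t^\star(\cdot|x)-\pi_t^\star(\cdot|x')\|_1\le L_\pi\,\mathrm{dist}(x,x').$$

**Assumption 2 (Realizability).** The learner knows finite classes $\Pi_t\ni\pi^\star_t$ and a class $\mathcal C\ni c$ of functions $\mathcal X\to[0,1]$.

Write $|\Pi|=\max_t|\Pi_t|$, $\boldsymbol\Pi=\prod_t\Pi_t$ and $L=\max\{1,L_P+L_\pi\}$. We delete from each $\Pi_t$ the policies that are not $L_\pi$-Lipschitz. Every remaining $\pi$ then induces observation kernels $T_t^\pi$ that are $L$-Lipschitz in $\ell_1$.

## 3. Algorithm

The algorithm moves forward in time and discards policies that are inconsistent with the expert. Its inputs are $z\in(0,1]$, $\gamma\in(0,1/3]$, a mass threshold $\tau$ and a confidence $\delta$. Set
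$$k=\lceil3d/\gamma\rceil,\qquad \theta=\frac{z^{\gamma/d}}{20000L},\qquad m=(200L)^{2d}z^{-\gamma},\qquad \zeta=\sqrt{z/m},$$
$$B=K^{10k},\qquad \iota=\log(100Hk|\boldsymbol\Pi|/\delta),\qquad n=\lceil8B^2m^2\iota/\zeta^2\rceil.$$
Here $k$ is the window length and $\zeta$ is the accuracy of each estimate. We require $28H\zeta\le\sqrt\tau\le1$.

Partition $\mathcal X$ according to the nearest point of a $\theta/(2L)$-net. There are at most $m$ cells, and rows of $T_t^\pi$ in the same cell are within $\theta$ in $\ell_1$. Our choices give
$$\sqrt{2\theta}\le\frac1{100},\qquad (32\theta)^k\le z^3(625L)^{-9d}\le\frac{\zeta^2}{144},\qquad n=O\big(B^2(200L)^{6d}\,\iota\,z^{-1-3\gamma}\big).\tag{1}$$

At each step we will *keep* only the cells that the expert visits often enough. A trajectory is *alive* at step $t$ if $x_1,\dots,x_t$ all lie in kept cells. Let $\mu_t^\pi$ be the law of $x_t$ restricted to this event. Let $P_t^\pi$ be $T_t^\pi$ restricted to kept cells, so that $\mu^\pi_{t+1}=\mu^\pi_tP^\pi_t$.

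### 3.1 Forecasting One Time Step via Nudging

Suppose that for each $u<t$ we have:

- an estimate $q_u$ of the expert's cell masses $[\mu_u^{\pi^\star}]$;
- a roll-in policy $\sigma^u$, with $\beta_u=\mu_u^{\sigma^u}$;
- an estimate $b_u$ of $[\beta_u]$ satisfying $b_u\ge q_u/4$.

We want to approximate $\mu_t^\pi$ for all plausible $\pi$ at once. Algorithm 1 starts $k$ steps earlier from the roll-in distribution, which may be entirely wrong inside the cells. It propagates this distribution with $\pi$ and restores the expert's cell masses before each transition.

> **Algorithm 1: Forecast$(\pi,t)$**
>
> 1. Set $s=\max\{1,t-k\}$ and $\nu_s=\beta_s$.
> 2. For $u=s,\dots,t-1$:
>    - Obtain an estimate $p$ of $[\nu_u]$.
>    - On each kept cell $i$, set $\nu_u^+=\frac{q_u(i)}{p(i)}\nu_u$ if $p(i)\ge q_u(i)/4$, and $\nu_u^+=\frac{q_u(i)}{b_u(i)}\beta_u$ otherwise.
>    - Set $\nu_{u+1}=\nu_u^+P_u^\pi$.
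> 3. Return $\phi_t^\pi=\nu_t$.

The learner stores only the multipliers, and accesses the measures by sampling. For $u>s$, unrolling the loop gives
$$\nu_u=\sum_{j=s}^{u-1}\beta_j\,w'_j\,P_j^\pi\,w_{j+1}\,P^\pi_{j+1}\cdots w_{u-1}\,P^\pi_{u-1},$$
where $w_l,w'_l$ denote multiplication by known functions that are constant on cells and take values in $[0,4]$.

A *$j$-probe* is an episode that follows $\sigma^j$ until it reaches $x_j$ and then acts uniformly at random. Give it the weight
$$\omega=\mathbf 1\{\text{alive at }u\}\;w'_j(x_j)\prod_{l=j+1}^{u-1}w_l(x_l)\prod_{l=j}^{u-1}K\pi_l(a_l|x_l).\tag{2}$$
A *round* consists of one $j$-probe for each $j$ in the sum. The total of $\omega g(x_u)$ over a round has mean $\nu_ug$, and the total weight is at most $k(4K)^k\le B$. For $\nu_s=\beta_s$, a round is one $s$-probe with weight $\mathbf 1\{\text{alive at }s\}$.

Each estimate of cell masses averages $n$ fresh rounds. The same rounds serve all policies.

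### 3.2 Forward Screening

> **Algorithm 2: Forward Screening**
>
> Start with $\mathcal S=\boldsymbol\Pi$. For $t=1,\dots,H$:
>
> 1. Draw $n$ fresh expert trajectories. Let $q_t(i)$ be the fraction that are alive at $t-1$ and lie in cell $i$ at $t$. Keep the cells with $q_t(i)\ge\tau$, and restrict $q_t$ to them.
> 2. If $t\ge2$, compute $\phi_t^\pi$ and an estimate $p^\pi$ of $[\phi_t^\pi]$ for every $\pi\in\mathcal S$. Remove $\pi$ if $D(p^\pi,q_t)>7\zeta$.
> 3. Choose any $\sigma^t\in\mathcal S$, and obtain an estimate $b_t$ of $[\beta_t]$.

Unlike FAIL, this procedure never commits to a prefix: $\sigma^{t+1}$ need not extend $\sigma^t$.

### 3.3 Analysis of Algorithm 2

**Theorem 1 (Screening).** Under Assumptions 1 and 2, Algorithm 2 uses $O(Hk^2n)$ trajectories. With probability at least $1-\delta/4$:

1. The expert survives, and $|\mu_H^{\pi^\star}|\ge1-2Hm\tau$.
2. For every $t$, we have $b_t\ge q_t/4$, and every $\pi$ that survives step $t$ satisfies
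$$D(\phi_t^\pi,\mu_t^\pi)\le13H\zeta,\qquad D([\mu_t^\pi],q_t)\le13H\zeta.$$

The proof is in Appendix A. The tests see only cell masses, yet the first inequality holds on the full observation space.

Evaluating the survivors directly with $\phi_H^\pi$ would lose a power of $m$, and hence a small power of $1/\epsilon$. We remove this loss with a backward analogue of Algorithm 1 that approximates value functions. Combining the two passes leaves a bias proportional to the product of their errors.

**Theorem 2 (Finite cost classes).** Under Assumptions 1 and 2 with $\mathcal C$ finite, there is an algorithm that, with probability at least $1-\delta$, returns $\hat\pi\in\boldsymbol\Pi$ with $J(\hat\pi)\le J(\pi^\star)+\epsilon$. It uses at most
$$K^{O(d)}\left(\frac{H^4}{\epsilon^2}+\frac{L^{6d}H^7}{\epsilon^{7/4}}\right)\log\frac{|\Pi||\mathcal C|}{\delta}$$
trajectories.

The algorithm and proof are in Appendix B. The costs need not be Lipschitz, and $L$ appears only in the lower-order term.

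## 4. The Price of Dimension

The factor $K^{O(d)}$ cannot be removed from the leading term, even if the cost is known and the expert is optimal.

**Proposition 3.** Let $K\ge2$, $d\ge6$, $H\ge2$ and $\ell=\min\{H-1,\lfloor d/6\rfloor\}$. For every $\epsilon\le\epsilon_0(K,d)$, there is a family satisfying Assumptions 1 and 2 with $L=1$, $|\Pi|=K$ and $|\mathcal C|=1$ that has the following property. Any learner that achieves $J(\hat\pi)\le J(\pi^\star)+\epsilon$ with probability $0.9$ on every member needs at least $K^\ell/(20000\epsilon^2)$ trajectories.

The learner may output any policy. The construction, in Appendix C, is a combination lock whose progress is stored at spatial scale $\epsilon^{1/\ell}$. When $d\ge6\ell$, there are so many points at this scale that the learner is unlikely to see any of them twice.

Together with Theorem 2 and whole-episode importance sampling, this identifies the coefficient of $\epsilon^{-2}$ as $K^{\Theta(\min\{H,d\})}$, up to logarithms and a fixed polynomial in $H$.

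## 5. Case Study: Unknown Lipschitz Costs

Now let $\mathcal C$ contain all $L$-Lipschitz functions $\mathcal X\to[0,1]$, as in the guarantee for FAIL. We must find a survivor whose final distribution is close to the expert's in Wasserstein distance. Theorem 1 guarantees that one forecast is very close to the expert's distribution. It is therefore enough to *test* closeness, which is cheaper than estimating the distance.

**Theorem 4 (Lipschitz costs).** Under Assumptions 1 and 2 with this $\mathcal C$, fix $\eta\in(0,1]$. There is an algorithm that, with probability at least $1-\delta$, returns $\hat\pi\in\boldsymbol\Pi$ with $J(\hat\pi)\le J(\pi^\star)+\epsilon$ using at most
$$(KL)^{O(d/\eta)}\,H^6\,\epsilon^{-\max\{2d/3,\;2+\eta\}}\,\log\frac{|\Pi|\log(4/\epsilon)}{\delta}$$
trajectories.

For $d>3$, a fixed choice of $\eta$ makes the exponent exactly $2d/3$.

**Proposition 5.** For every $d\ge1$ and all sufficiently small $\epsilon$, achieving $J(\hat\pi)\le J(\pi^\star)+\epsilon$ with probability $0.9$ in this setting requires $\Omega((40\epsilon)^{-2d/3})$ trajectories. This holds with $H=K=|\Pi|=2$ and $L=1$.

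The proofs are in Appendices D and E. Distinguishing two coins already takes $\Omega(\epsilon^{-2})$ samples, so the infimum of achievable exponents is $\max\{2,2d/3\}$ for every $d$.

## 6. Discussion on Related Work

**Imitation and policy search.** The closest result is the Lipschitz corollary of Sun et al. (2019), which builds on forward training (Ross & Bagnell, 2010). Song et al. (2024) use FAIL as a subroutine under a completeness assumption. Kidambi et al. (2021) learn a model and pay for its complexity. Guarantees for RL in metric spaces (Kakade et al., 2003; Sinclair et al., 2019) pay for covering the space at the target accuracy. The corresponding lower bounds (Slivkins, 2014) use a nonparametric set of policies.

For finite policy classes, Kearns et al. (1999) give bounds exponential in $H$. Sekhari et al. (2021) combine short importance-sampling windows with extrapolation, and obtain $\tilde O(H^{4R}K^{3R}\log|\Pi|/\epsilon^2)$ when the transitions have rank $R$. That is the nearest precedent for our windows, but a Lipschitz kernel can have arbitrarily large rank. Proposition 3 adapts the rich-observation locks in that work and in Krishnamurthy et al. (2016).

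**Borrowed ideas.** Recovering fine scales by repeatedly correcting coarse ones is the principle of nudging in data assimilation (Azouani et al., 2014). Finite windows also appear in control based on filter stability (Kara & Yüksel, 2022). Conditioning on a window of cell histories would involve $m^k$ histories here, which would put $d$ back in the exponent of $1/\epsilon$. We correct only the $k$ marginals.

The final estimator in Theorem 2 has the doubly robust form of Kallus & Uehara (2020). Our contribution there is to construct its two inputs at rates whose exponents do not depend on $d$.

The exponent $2d/3$ for Wasserstein closeness testing is due to Do Ba et al. (2011). Our test adapts ideas of Chan et al. (2014), Diakonikolas & Kane (2016) and Canonne et al. (2022). Proposition 5 uses the heavy and light elements of Batu et al. (2013), and its two-step problem is an instance of likelihood-free testing (Gerber & Polyanskiy, 2024). What Theorem 4 adds is that the testing exponent is attainable over long horizons at polynomial cost in $H$.

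## 7. Conclusion and Future Work

With a finite policy class, Lipschitz dynamics allow the parametric rate $\epsilon^{-2}$, and the dimension acts as an effective horizon. Only an unknown nonparametric cost forces a slower rate.

These results are statistical. Our algorithms enumerate $\boldsymbol\Pi$, whereas FAIL works with optimization oracles. The constant in the exponent $K^{O(d)}$ is large, and the powers of $H$ are not optimized. For Lipschitz costs and $d\le3$, an arbitrarily small loss $\eta$ remains. Finally, the contraction uses continuity in total variation, as in Assumption 1, and we do not know the rates under continuity in Wasserstein distance.

## References

- Azouani, A., Olson, E., and Titi, E. Continuous data assimilation using general interpolant observables. *J. Nonlinear Science*, 2014.
- Batu, T., Fortnow, L., Rubinfeld, R., Smith, W., and White, P. Testing closeness of discrete distributions. *JACM*, 2013.
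- Canonne, C., Jain, A., Kamath, G., and Li, J. The price of tolerance in distribution testing. *COLT*, 2022.
- Chan, S., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- Cohen, J., Iwasa, Y., Rautu, G., Ruskai, M., Seneta, E., and Zbaganu, G. Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.*, 1993.
- Diakonikolas, I. and Kane, D. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- Do Ba, K., Nguyen, H. L., Nguyen, H. N., and Rubinfeld, R. Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems*, 2011.
- Gerber, P. and Polyanskiy, Y. Likelihood-free hypothesis testing. *IEEE Trans. Inf. Theory*, 2024.
- Kakade, S., Kearns, M., and Langford, J. Exploration in metric state spaces. *ICML*, 2003.
- Kallus, N. and Uehara, M. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 2020.
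- Kara, A. and Yüksel, S. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*, 2022.
- Kearns, M., Mansour, Y., and Ng, A. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.
- Kidambi, R., Chang, J., and Sun, W. MobILE: Model-based imitation learning from observation alone. *NeurIPS*, 2021.
- Krishnamurthy, A., Agarwal, A., and Langford, J. PAC reinforcement learning with rich observations. *NIPS*, 2016.
- Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. *AISTATS*, 2010.
- Sekhari, A., Dann, C., Mohri, M., Mansour, Y., and Sridharan, K. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
- Sinclair, S., Banerjee, S., and Yu, C. Adaptive discretization for episodic reinforcement learning in metric spaces. *POMACS*, 2019.
- Slivkins, A. Contextual bandits with similarity information. *JMLR*, 2014.
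- Song, Y., Bagnell, J. A., and Singh, A. Hybrid reinforcement learning from offline observation alone. *ICML*, 2024.
- Sun, W., Vemula, A., Boots, B., and Bagnell, J. A. Provably efficient imitation learning from observation alone. *ICML*, 2019.

## A. Proof of Theorem 1

Call an estimate of cell masses *accurate* if it is within $\zeta$ of its target in $D$. Let $\kappa=\sqrt{2\theta}$. We first prove three deterministic lemmas.

**Lemma 6 (Forgetting).** For measures $\nu,\lambda$ on the kept cells and $P=P_u^\pi$,
$$D(\nu P,\lambda P)\le D([\nu],[\lambda])+\kappa D(\nu,\lambda).$$

*Proof.* Obtain $\nu'$ by rescaling $\nu$ on each cell to have mass $\lambda(i)$. Where $\nu(i)=0$, use $\lambda$ itself. Then $D(\nu,\nu')=D([\nu],[\lambda])\le D(\nu,\lambda)$, so $D(\nu',\lambda)\le2D(\nu,\lambda)$.

Apply (F3) to $T_u^\pi$ on each cell. Use (F1) to sum over cells and to restrict to kept cells. This gives $D(\nu'P,\lambda P)\le\sqrt{\theta/2}\,D(\nu',\lambda)$. Finally, $D(\nu P,\nu'P)\le D(\nu,\nu')$. ∎

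**Lemma 7 (Nudging).** In one iteration of Algorithm 1, suppose that $p$ and $b$ are accurate and $b\ge q/4$. Then
$$D([\nu^+],q)\le3\zeta,\qquad D(\nu^+,\nu)\le3D([\nu],q)+7\zeta.$$

*Proof.* The multipliers are at most $4$. Depending on the branch, $|\sqrt{\nu^+(i)}-\sqrt{q(i)}|$ is therefore at most $2|\sqrt{\nu(i)}-\sqrt{p(i)}|$ or $2|\sqrt{\beta(i)}-\sqrt{b(i)}|$. Hence $D([\nu^+],q)\le\sqrt8\,\zeta$.

On cell $i$, the distance between $\nu^+$ and $\nu$ equals $|\sqrt{\nu^+(i)}-\sqrt{\nu(i)}|$ in the first branch. In the second branch it is at most $\sqrt{\nu^+(i)}+\sqrt{\nu(i)}$, and $p(i)<q(i)/4$ gives $\sqrt{q(i)}+\sqrt{p(i)}\le3(\sqrt{q(i)}-\sqrt{p(i)})$. In both cases it is at most
$$|\sqrt{\nu^+(i)}-\sqrt{q(i)}|+3|\sqrt{q(i)}-\sqrt{p(i)}|+|\sqrt{p(i)}-\sqrt{\nu(i)}|.$$
Taking $\ell_2$ norms over $i$ gives $3\zeta+3(D([\nu],q)+\zeta)+\zeta$. ∎

A *reference for $\pi$ up to step $t$* is a sequence of measures of mass at most $1$ such that $\lambda_1=\beta_1$ and, for $u<t$,
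$$\lambda_{u+1}=\lambda_u^+P_u^\pi,\qquad D([\lambda_u^+],q_u)\le\zeta,\qquad D(\lambda_u^+,\lambda_u)\le13\zeta.$$

**Lemma 8 (Tracking).** Suppose the hypotheses of Lemma 7 hold throughout Forecast$(\pi,t)$. Then every reference for $\pi$ up to step $t$ satisfies $D(\phi_t^\pi,\lambda_t)\le5\zeta$.

*Proof.* Let $\Delta_u=D(\nu_u,\lambda_u)$. We have $D([\nu_u],q_u)\le\Delta_u+14\zeta$. Lemma 7 then gives
$$D([\nu_u^+],[\lambda_u^+])\le4\zeta,\qquad D(\nu_u^+,\lambda_u^+)\le3(\Delta_u+14\zeta)+7\zeta+\Delta_u+13\zeta=4\Delta_u+62\zeta.$$
By Lemma 6 and $\kappa\le1/100$,
$$\Delta_{u+1}\le4\kappa\Delta_u+4.62\zeta.$$
If $s=1$, then $\Delta_s=0$. Otherwise there are $k$ iterations, $\Delta_s\le\sqrt2$, and $(4\kappa)^k\le\zeta/12$ by (1). In both cases, $\Delta_t\le\sqrt2\,\zeta/12+4.62\zeta/0.96\le5\zeta$. ∎

*Proof of Theorem 1.* First suppose that all estimates through step $t$ are accurate. We use induction on $t$, so we may assume $b_u\ge q_u/4$ for $u<t$.

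*The expert survives.* The sequence $\lambda_u=\lambda_u^+=\mu_u^{\pi^\star}$ is a reference. By Lemma 8, the expert's test statistic is at most $\zeta+5\zeta+\zeta=7\zeta$. Each dropped cell removes expert mass at most $(\sqrt\tau+\zeta)^2\le2\tau$, and there are at most $Hm$ such cells.

*Survivors are forecast correctly.* Let $\pi$ survive step $t$. Starting from $\lambda_1=\beta_1$, obtain $\lambda_u^+$ by rescaling $\lambda_u$ to have cell masses $q_u$. On a cell with $\lambda_u(i)=0$, place the mass arbitrarily. Set $\lambda_{u+1}=\lambda_u^+P_u^\pi$. We claim that
$$D(\lambda_u^+,\lambda_u)=D([\lambda_u],q_u)\le13\zeta\qquad\text{for all }u\le t.$$
For $u=1$, this follows from the accuracy of $q_1$. If it holds before $u$, then $\lambda$ is a reference up to $u$, so $D(\phi_u^\pi,\lambda_u)\le5\zeta$. Since $\pi$ passed the test at $u$, we get $D([\lambda_u],q_u)\le5\zeta+\zeta+7\zeta$. This proves the claim.

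By (F1), $D(\mu_{u+1}^\pi,\lambda_{u+1})\le D(\mu_u^\pi,\lambda_u)+13\zeta$. Hence $D(\mu_t^\pi,\lambda_t)\le13(t-1)\zeta$, which yields both inequalities in the theorem.

*The roll-in covers the kept cells.* Applying the second inequality to $\sigma^t$ gives
$$\sqrt{b_t(i)}\ge\sqrt{q_t(i)}-14H\zeta\ge\tfrac12\sqrt{q_t(i)},\tag{3}$$
since $q_t(i)\ge\tau\ge(28H\zeta)^2$. This closes the induction.

*The estimates are accurate.* Condition on the data preceding an estimate. If all earlier estimates were accurate, its summands lie in $[0,B]$. Applying (F4) with deviation $\zeta/\sqrt m$ in each cell shows that it is inaccurate with probability at most $2me^{-m\iota}\le2e^{-\iota}$. There are at most $3Hk|\boldsymbol\Pi|$ estimates. A union bound over the first inaccurate one gives failure probability at most $\delta/4$.

Each step uses $O(k)$ batches of $n$ rounds, with at most $k$ episodes per round. ∎

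## B. Proof of Theorem 2

Run Algorithm 2 with $\delta/|\mathcal C|$ in place of $\delta$, and with
$$\gamma=\frac1{18},\qquad z=\frac{\epsilon^{3/2}}{10^4H^4},\qquad \tau=\frac{\epsilon}{10Hm}.$$
These satisfy $28H\zeta\le\sqrt\tau\le1$. Condition on the event of Theorem 1, and let $\xi=\zeta/\sqrt\tau\le1/(28H)$.

Fix a survivor $\pi$ and a cost $c\in\mathcal C$. Write $f=1-c$ and $P_t=P_t^\pi$. On the kept cells, define $V_H=f$ and $V_t=P_tV_{t+1}$. Let $W_t$ replace a function by its $\beta_t$-average on each kept cell. Since rows in one cell are within $\theta$,
$$\|(I-W_t)P_tg\|_\infty\le\theta\|g\|_\infty.\tag{4}$$

> **Algorithm 3: Backward Nudging$(\pi,f)$**
>
> Set $U_H=f$. For $t=H-1,\dots,1$:
>
> 1. Let $e=\min\{t+k,H\}$. Set $G_e=f$ if $e=H$, and $G_e=0$ otherwise.
> 2. For $u=e-1,\dots,t$:
>    - Obtain an estimate $y_u$ of $W_uP_uG_{u+1}$.
>    - If $u=t$, store $v_t=y_t$ permanently.
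>    - Set $G_u=P_uG_{u+1}+v_u-y_u$.
> 3. Set $U_t=G_t=P_tG_{t+1}$.

These functions are again represented implicitly. The value $G_u(x)$ is the expected return from $x$ under $\pi$, collected while alive, with known rewards $v_l-y_l$ for $u\le l<e$ and terminal reward $G_e$.

To obtain $y_u$, run $n$ fresh $u$-probes, shared by all $(\pi,c)$. For each cell, consider the probes that are alive in that cell at step $u$. Average their returns after step $u$, weighted by $\prod_{l=u}^{e-1}K\pi_l(a_l|x_l)$.

**Lemma 9.** With probability at least $1-\delta/4$, for all $(\pi,c)$ and $t$ we have $\|U_t-V_t\|_\infty\le4H\xi$, and all rewards $v_l-y_l$ are bounded by $10$ in absolute value.

*Proof.* All norms are supremum norms. Suppose first that every $y_u$ has error at most $\xi$. Define
$$\tilde V_H=f,\qquad \tilde V_u=v_u+(I-W_u)P_u\tilde V_{u+1}.$$
We show by backward induction that $\|\tilde V_t-V_t\|\le4(H-t)\xi$. This also gives $\|\tilde V_t\|\le2$.

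In iteration $t$, for $t<u<e$,
$$G_u-\tilde V_u=(I-W_u)P_u(G_{u+1}-\tilde V_{u+1})+(W_uP_uG_{u+1}-y_u).$$
By (4), $\|G_u-\tilde V_u\|\le\theta\|G_{u+1}-\tilde V_{u+1}\|+\xi$. The initial difference is $0$ if $e=H$, and at most $2$ otherwise. Using (1),
$$\|G_{t+1}-\tilde V_{t+1}\|\le2\theta^{k-1}+2\xi\le3\xi.$$
It follows that
$$\|\tilde V_t-P_t\tilde V_{t+1}\|=\|v_t-W_tP_t\tilde V_{t+1}\|\le4\xi,$$
which closes the induction. Moreover, $\|U_t-V_t\|\le\|G_{t+1}-V_{t+1}\|\le4H\xi$.

The same recursion keeps $\|G_u-\tilde V_u\|\le2$ for $u>t$. Thus $\|G_u\|\le4$, and every $y_u$ and $v_u$ is bounded by $5$.

It remains to bound the probability of a first error larger than $\xi$. Until it occurs, the weighted returns are bounded by $K^k(10k+1)\le B$. By (F4) and the calculation in (3), every kept cell receives at least $n\tau/4$ probes, except with probability $2e^{-\iota}$. Given these counts, Hoeffding's inequality bounds the error probability by
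$$2m\exp\big(-n\tau\xi^2/(8B^2)\big)\le2e^{-\iota}.$$
A union bound over at most $Hk|\boldsymbol\Pi||\mathcal C|$ estimates finishes the proof. ∎

*Proof of Theorem 2.* Define
$$R(\pi,c)=\beta_1U_1+\sum_{t=1}^{H-1}\phi_t^\pi(P_tU_{t+1}-U_t).$$
If $\phi_t^\pi$ is replaced by $\mu_t^\pi$, this expression telescopes to $\mu_H^\pi f$. Theorem 1 and (F2) give $\|\phi_t^\pi-\mu_t^\pi\|_1\le39H\zeta$. Lemma 9 gives $\|P_tU_{t+1}-U_t\|_\infty\le8H\xi$. Therefore
$$|R(\pi,c)-\mu_H^\pi f|\le312H^3\zeta^2/\sqrt\tau\le\epsilon/10.$$

The quantity $R$ consists of $2H-1$ scalar terms. Each has an unbiased estimate: take a round weighted by (2), and continue the importance weighting for at most $k+1$ further actions. The summands are bounded in absolute value by $k4^kK^{2k+1}(10k+1)\le B$.

Use $n'=\lceil800H^2B^2\iota/\epsilon^2\rceil$ fresh rounds per term, shared by all $(\pi,c)$. By Hoeffding's inequality, all terms are estimated within $\epsilon/(20H)$ with probability at least $1-\delta/4$. The resulting estimates satisfy
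$$|\hat R(\pi,c)-\mu_H^\pi(1-c)|\le\epsilon/5.$$

With $O(\iota/\epsilon^2)$ further expert trajectories, obtain estimates $\hat E(c)$ of $\mathbb E^{\pi^\star}[1-c(x_H)]$ that are all within $\epsilon/10$, with probability at least $1-\delta/4$. Return
$$\hat\pi\in\arg\max_{\pi\in\mathcal S}\min_{c\in\mathcal C}\big(\hat R(\pi,c)-\hat E(c)\big).$$
The expert survives and loses mass at most $2Hm\tau=\epsilon/5$, so its objective is at least $-\epsilon/2$. For the true cost, since $1-c\ge0$,
$$1-J(\hat\pi)\ge\mu_H^{\hat\pi}(1-c)\ge\hat E(c)-0.7\epsilon\ge1-J(\pi^\star)-\epsilon.$$

The total number of trajectories is $O(Hk^2(n+n'))$. Here $k=O(d)$ and $\iota=O(H\log(k|\Pi||\mathcal C|/\delta))$. Substituting $z^{-1-3\gamma}=O(H^{14/3}\epsilon^{-7/4})$ into (1) gives the stated bound. ∎

## C. Proof of Proposition 3

We take $H=\ell+1$. Longer horizons are obtained by adding idle initial steps.

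**Construction.** Let $p=(20\epsilon)^{1/\ell}$, and let $M$ be the largest even integer with $M+1\le(2p)^{-d}$. Then $M=\Omega_d(\epsilon^{-6})$. The space consists of $M$ points at mutual distance $2p$, together with a goal at distance $1/2$ from each of them.

For $r\ge1/2$, $2p\le r<1/2$ and $r<2p$, there are $r$-nets of sizes $1$, $2$ and $M+1$, respectively. Each is at most $r^{-d}$. The cost is $0$ at the goal and $1/2$ elsewhere.

Each $\Pi_t$ consists of the $K$ constant policies. The expert plays a uniformly random sequence $a^\star\in[K]^\ell$. The initial point is fixed and is *good*. At each step $2,\dots,\ell$, an independent, uniformly random half of the $M$ points is good. All other points are *bad*.

Let $I_t$ indicate that $x_t$ is good and $a_t=a^\star_t$. The transitions are as follows.

- For $t<\ell$, the next point is uniform on the good half with probability $pI_t$, and uniform on the bad half otherwise.
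- For $t=\ell$, the next point is the goal with probability $(1+pI_\ell)/2$, and a fixed other point otherwise.

Any two rows differ by at most $2p$, so $L=1$. The expert is optimal, and every policy has suboptimality in $[0,\Delta]$, where $\Delta=p^\ell/4=5\epsilon$.

**Reduction to a bandit.** Suppose that the learner uses $N\le K^\ell/(20000\epsilon^2)$ trajectories. Append one evaluation episode of its output policy. Consider an ideal experiment in which the good and bad labels evolve as above, but the observations at steps $2,\dots,\ell$ are independent uniform points.

In the real experiment, condition on the earlier draws at a given step and on their labels. If there were $j$ such draws, the next draw repeats one of them with probability at most $2j/M$. Otherwise, by symmetry, it is uniform on the unseen points. The two experiments are therefore within total variation $\ell(N+1)^2/M=o(\epsilon)$.

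In the ideal experiment, the demonstrations are independent of $a^\star$. An episode returns one bit, with mean $(1+p^\ell)/2$ if it plays $a^\star$ and mean $1/2$ otherwise.

Compare this with the experiment in which all of the learner's bits are fair. The relative entropy from the fair experiment, averaged over $a^\star$, is at most $Np^{2\ell}/K^\ell$. By Pinsker's and Jensen's inequalities, the evaluation episode plays $a^\star$ with probability at most
$$K^{-\ell}+\sqrt{Np^{2\ell}/(2K^\ell)}\le0.6.$$
The expected suboptimality in the real experiment is thus at least $0.4\Delta-o(\epsilon)$. A learner with the claimed guarantee would have expected suboptimality at most $\epsilon+0.1\Delta=0.3\Delta$. This is a contradiction for small $\epsilon$. ∎

## D. Proof of Theorem 4

We need a closeness test that tolerates a small Hellinger error.

**Lemma 10.** There is an absolute constant $C_0\ge1$ with the following property. Let $p,q$ be measures on at most $S$ points with $|p|+|q|\le4$. Let $\alpha\in(0,1]$ and
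$$N\ge C_0\max\{S^{2/3}\alpha^{-4/3},\,S^{1/2}\alpha^{-2}\}.$$
There is a test, using three independent Poisson samples of each of the intensities $Np$ and $Nq$, that with probability at least $0.9$:

- accepts if $D^2(p,q)\le\alpha^2\min\{1,N/S\}/100$;
- rejects if $\|p-q\|_1\ge\alpha$.

*Proof.* Put $\sigma_i=N(p_i+q_i)$ and $\Delta_i=N(p_i-q_i)$. The samples give independent counts $X_i,X_i'\sim\mathrm{Poi}(Np_i)$, $Y_i,Y_i'\sim\mathrm{Poi}(Nq_i)$ and $Z_i\sim\mathrm{Poi}(\sigma_i)$. Define
$$F=\sum_i\frac{(X_i-Y_i)(X_i'-Y_i')}{1+Z_i},\qquad A=\sum_i\frac{\Delta_i^2}{1+\sigma_i},\qquad A_0=\frac{N^2\alpha^2}{S+4N}.$$
The test accepts when $F\le A_0/2$.

Let $w=1/(1+Z)$ with $Z\sim\mathrm{Poi}(\sigma)$. We have $\mathbb E[1/((Z+1)\cdots(Z+j))]\le\sigma^{-j}$. Together with Jensen's inequality and $w\le1$, this gives
$$\frac1{1+\sigma}\le\mathbb Ew\le\frac2{1+\sigma},\qquad \mathbb Ew^2\le\frac8{(1+\sigma)^2}.$$
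The Poisson Poincaré inequality, $\mathrm{Var}\,g(Z)\le\sigma\,\mathbb E(g(Z+1)-g(Z))^2$, also gives $\mathrm{Var}\,w\le\min\{1,6\sigma^{-3}\}$. Since $|\Delta_i|\le\sigma_i$, we obtain $A\le\mathbb EF\le2A$ and
$$\mathrm{Var}\,F=\sum_i\big(\mathbb Ew_i^2\,(\sigma_i^2+2\sigma_i\Delta_i^2)+\Delta_i^4\,\mathrm{Var}\,w_i\big)\le8\min\{S,4N\}+28A.$$

We have $A_0\ge N\alpha^2\min\{1,N/S\}/5$, so the condition on $N$ implies $A_0\ge C_0\sqrt{\min\{S,N\}}/5$. In the first case, $A\le2ND^2(p,q)\le A_0/10$. In the second, Cauchy–Schwarz gives $A\ge A_0$. Chebyshev's inequality proves both claims when $C_0$ is large enough. ∎

*Proof of Theorem 4.* Let $\gamma=\eta/10$, and let $\Lambda=2^{j_*}$ be the smallest power of two that is at least $18L/(\gamma\epsilon)$. For $0\le j\le j_*$, set
$$S_j=2^{jd},\qquad \alpha_j=(2^j/\Lambda)^{1+\gamma}.$$
Also set
$$N=C_0\Lambda^{\max\{2d/3,\,2+2\gamma\}},\qquad M=\Lambda^{\max\{d/3,\,2+2\gamma\}}.$$
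Every monomial in $S_j$ and $\alpha_j$ is monotone in $j$. Checking $j=0$ and $j=j_*$ shows that $N$ meets the condition of Lemma 10 at every scale, and that
$$\alpha_j^2\min\{1,N/S_j\}\ge1/M.\tag{5}$$

Let $\psi_{j_*}$ map each point to its nearest point in a $2^{-j_*}$-net. Recursively, let $\psi_{j-1}(x)$ be the point of a $2^{-(j-1)}$-net nearest to $\psi_j(x)$. The range of $\psi_j$ has at most $S_j$ points.

*The algorithm.* Run Algorithm 2 with $z=10^{-6}/(H^3M)$ and $\tau=(28H\zeta)^2$, and condition on the event of Theorem 1. Let $\bar\mu$ be the expert's unrestricted law of $x_H$. For each survivor $\pi$ and each $j$, apply Lemma 10 to the images of $\phi_H^\pi$ and $\bar\mu$ under $\psi_j$. The mass condition holds because $|\phi_H^\pi|\le(1+13H\zeta)^2\le3$.

To sample from a forecast, run $\mathrm{Poi}(BN)$ fresh probes for each starting step in (2). Retain each final observation with probability $\omega/B$. By Poisson thinning, the retained observations have intensity $N\phi_H^\pi$. The same probes serve all policies and scales.

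Take the majority over $O(\log((j_*+1)|\boldsymbol\Pi|/\delta))$ repetitions. With probability at least $1-\delta/4$, all tests then behave as in Lemma 10. Return any survivor that is accepted at every scale.

*The expert is accepted.* It loses mass at most $2Hm\tau=1568H^3z$. By Theorem 1 and (F2),
$$D(\phi_H^{\pi^\star},\bar\mu)\le13H\zeta+\sqrt{1568H^3z}\le53\sqrt{H^3z}\le\frac1{10\sqrt M}.$$
By (F1) and (5), it is accepted at every scale.

*Every accepted policy is good.* Let $f=1-c$, and write
$$f=f\circ\psi_0+\sum_{j=1}^{j_*}(f\circ\psi_j-f\circ\psi_{j-1})+(f-f\circ\psi_{j_*}).$$
The $j$-th difference is a function of $\psi_j(x)$ and is bounded by $2L2^{-j}$. The last term is bounded by $L/\Lambda$. An accepted policy has $\ell_1$ discrepancy below $\alpha_j$ at scale $j$, so
$$|(\phi_H^\pi-\bar\mu)f|\le\alpha_0+\sum_{j=1}^{j_*}2L2^{-j}\alpha_j+\frac{4L}\Lambda\le\frac{9L}{\gamma\Lambda}\le\frac\epsilon2.$$
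Since $39H\zeta\le\epsilon/2$,
$$1-J(\pi)\ge\mu_H^\pi f\ge\phi_H^\pi f-39H\zeta\ge1-J(\pi^\star)-\epsilon.$$

*The number of trajectories.* Since $\gamma\le1/10$, we have $z^{-1-3\gamma}=O(H^4\Lambda^{\max\{2d/3,\,2+10\gamma\}})$. By (1), screening fits within the stated bound. The tests use a Poisson number of trajectories with mean $O(kBN\log((j_*+1)|\boldsymbol\Pi|/\delta))$, which also fits. This number exceeds twice its mean with probability at most $\delta/4$. ∎

## E. Proof of Proposition 5

**Construction.** Let $r=40\epsilon$, $S=\lfloor r^{-d}/2\rfloor$ and $\lambda=c_0S^{-1/3}$, where $c_0$ is a small absolute constant. Take $S$ pairs of points, with all distinct points at distance $r$. This space satisfies the covering condition. Each pair independently receives one of two types.

- With probability $\lambda$, it is *heavy*. Both actions give weight $1$ to each of its points.
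- Otherwise, it is *light*. A fair coin assigns one of its points to each action. Each action gives weight $\lambda$ to its own point and $0$ to the other.

The two actions have the same total weight $I\ge S\lambda$. Each action draws $x_2$ in proportion to its weights, regardless of $x_1$, which is fixed. The expert plays a uniformly random action $b\in\{0,1\}$. The cost is $r$ on the light points of action $1-b$ and zero elsewhere, so it is $1$-Lipschitz.

With probability $1-o(1)$, at most $2S\lambda$ pairs are heavy. Then $I\le5S\lambda$ and at least $S/2$ pairs are light, so action $1-b$ costs at least $r/10=4\epsilon$. A successful learner therefore identifies $b$ with probability at least $0.9-o(1)$.

**Indistinguishability.** Give the learner three Poisson samples, with intensities equal to the weights of action $0$, action $1$ and the expert. With probability $1-o(1)$, each contains at least $S\lambda/2$ points. These samples can then simulate any learner that uses at most $S\lambda/2$ trajectories.

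Given $b$, the pairs yield independent count vectors $v\in\mathbb N^6$ with law
$$Q_b(v)=\lambda e^{-6}/v!+(1-\lambda)R_b(v).$$
Here $v!=\prod_iv_i!$, and the law $R_b$ of a light pair satisfies $R_b(v)\le\lambda^{|v|}/v!$.

Under either value of $b$, the law $R_b$ gives probability $e^{-3\lambda}$ to the zero vector and $\lambda e^{-3\lambda}/2$ to each unit vector. Hence only vectors with $|v|\ge2$ contribute, and
$$\chi^2(Q_0\|Q_1)\le\frac{e^6}\lambda\sum_{|v|\ge2}\frac{\lambda^{2|v|}}{v!}=\frac{e^6}\lambda\sum_{j\ge2}\frac{(6\lambda^2)^j}{j!}=O(\lambda^3).$$
The relative entropy between the two full experiments is $O(S\lambda^3)=O(c_0^3)$. For small $c_0$, Pinsker's inequality shows that no rule identifies $b$ with probability above $0.55$. A successful learner therefore needs more than $S\lambda/2=\Omega((40\epsilon)^{-2d/3})$ trajectories. ∎
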